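# A SHORT PROOF OF WELL-POSEDNESS FOR A QUASI-POSITIVE COMPETITIVE REACTION-DIFFUSION SYSTEM WITH BOUNDARY CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the existence and uniqueness theorem of Yang, Sun and Zhang for a three-species reaction-diffusion system with a nonlinear, controlled boundary flux on a smooth bounded domain. Their statement omits a quasi-positivity assumption, and we show that it is false without one. Under this assumption, an explicit exponential weight makes a linear iteration contractive on the whole time interval, and their growth condition on the flux is not needed. The solution is unique among all weak solutions in dimensions $n\le4$, and among nonnegative or bounded weak solutions in every dimension. The restriction $n\le 4$ is sharp. Existence of an optimal control and the first-order optimality condition follow.

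*2020 Mathematics Subject Classification.* 35K57, 49J20, 49K20.

*Key words and phrases.* Reaction-diffusion system, optimal boundary control, weighted norm, maximum principle.

## 1. Introduction

Consider three substances or populations that diffuse in a vessel and inhibit one another, the first being supplied through the wall. Their concentrations $y=(y_1,y_2,y_3)=(u,v,w)$ satisfy
$$\partial_ty_i-d_i\Delta y_i+k_iy_i=f_i(y)\quad\text{in }Q:=\Omega\times(0,T),\qquad i=1,2,3,\tag{1}$$
with the boundary conditions
$$d_1\partial_nu+b(x,t,u)=c,\quad d_2\partial_nv+\varepsilon v=0,\quad\partial_nw=0\quad\text{on }\Sigma:=\partial\Omega\times(0,T)\tag{2}$$
and the initial condition
$$y(\cdot,0)=y_0\quad\text{in }\Omega.\tag{3}$$
Here $\Omega\subset\mathbb R^n$ is a bounded domain with smooth boundary, $d_i>0$ and $k_i,\varepsilon\ge0$. Given $c_a\le c_b$ in $L^\infty(\Sigma)$, the control $c$ is chosen in
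$$C_{ab}:=\{c\in L^\infty(\Sigma):c_a\le c\le c_b\}$$
so as to minimize
$$J(y,c)=\sum_{i=1}^3\Big(\frac{\alpha_i}2\|y_i-y_{Q,i}\|^2_{L^2(Q)}+\frac{\beta_i}2\|y_i(T)-y_{\Omega,i}\|^2_{L^2(\Omega)}\Big)+\frac{\alpha_c}2\|c\|^2_{L^2(\Sigma)}.\tag{4}$$
The weights are nonnegative and the targets are square integrable.

Problems of this type with bilinear reactions were studied by Griesse and Volkwein [6] and by Barthel, John and Tröltzsch [2]. Yang, Sun and Zhang [14] allowed general competitive reactions. Their analysis rests on the unique solvability of (1)–(3) for nonnegative initial data [14, Theorem 2.1], which is the subject of this paper.

The proof in [14] follows the method of upper and lower solutions of Pao [9]. It constructs two sequences, orders them, and passes to their limits. It refers to [9] for the fact that the limits coincide and solve the system.

For related systems, some of them harder, two other routes are in use. The first truncates the nonlinearity, solves the truncated problem, and then removes the truncation. Casas, Chrysafinos and Mateos [4] do this with Schauder's theorem and parabolic $L^\infty$ estimates, while [1, 5] use Galerkin approximation. The second route constructs a local solution and continues it by a priori estimates, as Sharma [12] does for nonlinear fluxes and smooth compatible data.

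Compared with these arguments, our existence proof needs no identification of limits, truncation, compactness, regularity theory or continuation in time. We treat the reaction and the boundary flux as a single right-hand side. One explicit family of exponentials then supplies both an invariant set and a norm in which the iteration has Lipschitz constant $1/2$. The only facts used about parabolic equations are linear solvability and the weak maximum principle.

The ingredients are classical, and the simplification lies in combining them. Adding a multiple of the unknown to both sides of the equation comes from monotone iteration [11, 9] and is also done in [14]. Exponentially weighted norms for global contraction are due to Bielecki [3]. The spatial factor in our weight is a customary auxiliary function in maximum principles with flux boundary conditions. Our uniqueness proof adds a standard continuity argument to the energy estimate used in [14].

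The statement of [14, Theorem 2.1] needs two corrections.

- Its proof asserts that the solution is nonnegative. This requires the quasi-positivity condition (P) below, which is not among its assumptions. Without (P) there may be no weak solution at all (Example 3).
- Its uniqueness proof covers only bounded solutions. We prove uniqueness among all weak solutions for $n\le4$, which includes the three-dimensional case. For $n\ge5$ this is false (Example 4), although uniqueness among nonnegative or bounded solutions still holds.

Section 2 contains the proof and the existence of an optimal control. Section 3 derives the first-order optimality condition. We do not discuss second-order conditions. Section 4 gives applications and the counterexamples.

## 2. Existence of solutions for the state system and the optimal control problem

We work under the following assumptions.

**(H1)** $f\in C^1(\mathbb R^3;\mathbb R^3)$, $f(0)=0$ and $|Df(\xi)|\le C_1(1+|\xi|)$. For $\xi\in\mathbb R^3_+$,
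$$\frac{\partial f_i}{\partial\xi_j}(\xi)\le0\quad(j\ne i),\qquad f_i(\xi_ie_i)\le0,$$
where $e_i$ is the $i$-th unit vector.

**(H2)** $b$ is continuous, bounded in $(x,t)$ for each $u$, and nondecreasing and $C^2$ in $u$. The derivative $b_{uu}$ is locally Lipschitz in $u$, uniformly in $(x,t)$.

**(H3)** $b(\cdot,\cdot,0)\le c_a$ on $\Sigma$.

**(P)** $f_i(\xi)\ge0$ whenever $\xi\in\mathbb R^3_+$ and $\xi_i=0$.

Conditions (H1)–(H3) are those of [14], without the Hölder continuity of $Df$ and the growth of $b$ as $u\to\infty$. As is tacit there, we take $d_i>0$ and $b(\cdot,\cdot,u)$ bounded. Condition (P) says that an absent species is not consumed; see [10]. Taylor's formula for $b(x,t,\pm1)$ shows that $b_u$ and $b_{uu}$ are bounded at $u=0$, and hence for $u$ in any bounded interval. Nothing in this section changes if $f$ also depends measurably on $(x,t)$, with a uniform constant $C_1$.

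Let
$$W=W(0,T)=\{z\in L^2(0,T;H^1(\Omega)):\partial_tz\in L^2(0,T;H^1(\Omega)^*)\},\qquad\widehat Q=Q\cup\Sigma.$$
A function $g$ on $\widehat Q$ is a pair of functions, defined almost everywhere on $Q$ and on $\Sigma$ respectively. An element of $W$ is such a function through its trace. For $z\in W$ and $\varphi\in H^1(\Omega)$, put
$$\langle g,\varphi\rangle=\int_\Omega g\varphi\,dx+\int_{\partial\Omega}g\varphi\,ds,\qquad
\langle L_iz,\varphi\rangle=\langle\partial_tz,\varphi\rangle_{(H^1)^*,H^1}+d_i\int_\Omega\nabla z\cdot\nabla\varphi\,dx.$$
Inequalities between these functionals are tested with $\varphi\ge0$, for almost every $t$. By Green's formula, if $z$ is smooth, then $L_iz$ is the function equal to $\partial_tz-d_i\Delta z$ on $Q$ and to $d_i\partial_nz$ on $\Sigma$. Note that in $(L_i+\Lambda)z$ the term $\Lambda z$ acts both on $Q$ and on $\Sigma$.

Suppressing $(x,t)$, define
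$$F(\xi)=\begin{cases}\big(f_i(\xi)-k_i\xi_i\big)_{i=1}^3&\text{on }Q,\\[2pt] \big(c-b(\xi_1),\,-\varepsilon\xi_2,\,0\big)&\text{on }\Sigma.\end{cases}$$

**Definition 2.1.** A *weak solution* of (1)–(3) is a triple $y\in W^3$ with $y(0)=y_0$ such that, for almost every $t$,
$$\langle L_iy_i,\varphi\rangle=\langle F_i(y),\varphi\rangle\qquad\text{for all }\varphi\in H^1(\Omega),\quad i=1,2,3,$$
the integrals on the right being absolutely convergent.

We use the following case of Lions' theorem on linear equations [8, Chapter III].

**(L)** If $a_{ij}\in L^\infty(Q)$ and $0\le\sigma_i\in L^\infty(\Sigma)$, then the problem
$$\partial_tz_i-d_i\Delta z_i+\sum_ja_{ij}z_j=g_i\ \text{ in }Q,\qquad d_i\partial_nz_i+\sigma_iz_i=g_i\ \text{ on }\Sigma,\qquad z(0)=z_0$$
has a unique weak solution $z\in W^3$ for all $g\in L^2(\widehat Q)^3$ and $z_0\in L^2(\Omega)^3$. The map $(g,z_0)\mapsto z$ is bounded and linear.

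**Lemma 2.1.** *(a) Let $\Lambda\ge0$ and $z,\tilde z\in W$. If $(L_i+\Lambda)z\le(L_i+\Lambda)\tilde z$ and $z(0)\le\tilde z(0)$, then $z\le\tilde z$ on $\widehat Q$.*

*(b) For every $R>0$ there is a smooth function $\psi_R\ge1$ on $\overline Q$ such that $L_i\psi_R\ge R\psi_R$ on $\widehat Q$ for $i=1,2,3$.*

*Proof.* (a) Test with $e=(z-\tilde z)^+$. The chain rule in $W$ gives $\frac d{dt}\|e\|^2_{L^2(\Omega)}\le0$. Since $e(0)=0$, both $e$ and its trace vanish.

(b) Choose a smooth $\rho\ge0$ on $\overline\Omega$ with $\partial_n\rho=1$, for instance a constant plus a cut-off signed distance to $\partial\Omega$. Set
$$\psi_R(x,t)=e^{a\rho(x)+\lambda t},\qquad a=R/\min_id_i.$$
The quotient $L_i\psi_R/\psi_R$ equals $d_ia\ge R$ on $\Sigma$. On $Q$ it equals $\lambda-d_i(a\Delta\rho+a^2|\nabla\rho|^2)$, which is at least $R$ for large $\lambda>0$. ∎

We can now prove the main result.

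**Theorem 2.1.** *Assume (H1)–(H3) and (P), and let $y_0\in L^\infty(\Omega)^3$ be nonnegative. For every $c\in C_{ab}$, system (1)–(3) has a nonnegative weak solution $y\in W^3$, bounded independently of $c$. If $n\le4$, there is no other weak solution. For every $n$, there is no other weak solution that is nonnegative or bounded.*

*Proof.* Let $M=\max\{\|y_0\|_\infty,\|c_b-b(\cdot,\cdot,0)\|_\infty\}$. For $\xi\in\mathbb R^3_+$ we have $f_i(\xi)\le f_i(\xi_ie_i)\le0$ and $b(\xi_1)\ge b(0)$. Together with (H3) and (P), this gives
$$F_i(\xi)\le M,\qquad\text{and}\qquad F_i(\xi)\ge0\ \text{ if }\xi_i=0\qquad(\xi\in\mathbb R^3_+).\tag{5}$$
Put $m=M\psi_1$, so that $L_im\ge M$ and $m(0)\ge y_{0,i}$. Let $\Lambda>0$ be a Lipschitz constant of $F$ on $[0,\max m]^3$ for the maximum norm, uniform in $(x,t)$. Neither $m$ nor $\Lambda$ depends on $c$.

(i) *An invariant set.* Let
$$K=\{z\in L^\infty(\widehat Q)^3:0\le z_i\le m,\ i=1,2,3\}.$$
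For $z\in K$, use (L) to define $\Phi z=y\in W^3$ by
$$(L_i+\Lambda)y_i=F_i(z)+\Lambda z_i,\qquad y(0)=y_0.$$
By (5) and the choice of $\Lambda$,
$$0\le F_i(z-z_ie_i)\le F_i(z)+\Lambda z_i\le M+\Lambda m\le(L_i+\Lambda)m.$$
Lemma 2.1(a) gives $0\le y_i\le m$. Thus $\Phi$ maps $K$ into $K$.

(ii) *Contraction.* Put $\psi=\psi_{3\Lambda}$ and $\|z\|_*=\max_i\|z_i/\psi\|_{L^\infty(\widehat Q)}$. This norm is equivalent to the usual one, so $K$ is complete. Let $z,\tilde z\in K$ and $\theta=\|z-\tilde z\|_*$. Since $(L_i+\Lambda)\psi\ge4\Lambda\psi$,
$$\pm(L_i+\Lambda)(\Phi z-\Phi\tilde z)_i\le2\Lambda\theta\psi\le(L_i+\Lambda)\big(\tfrac12\theta\psi\big).\tag{6}$$
Lemma 2.1(a) gives $\|\Phi z-\Phi\tilde z\|_*\le\theta/2$. Hence $\Phi$ has exactly one fixed point $y$. Equivalently, (1)–(3) has exactly one weak solution in $K$.

(iii) *Uniqueness.* Let $\tilde y$ be any weak solution. If $\tilde y\ge0$, then $L_i\tilde y_i\le M\le L_im$ by (5). Lemma 2.1(a) gives $\tilde y\in K$, so $\tilde y=y$.

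For the remaining cases put $z=\tilde y-y$, $N(t)=\|z(t)\|_2^2$ and $d=\min_id_i$, with norms taken over $\Omega$. Test the difference of the equations with $z$. The terms containing $b$, $\varepsilon$ and $k_i$ can be dropped by monotonicity. Since $y$ is bounded, (H1) yields
$$\tfrac12N'+d\|\nabla z\|_2^2\le\int_\Omega|f(y+z)-f(y)|\,|z|\,dx\le C_2\big(N+\|z\|_3^3\big),\qquad N(0)=0.$$
If $\tilde y$ is bounded, Gronwall's inequality gives $N\equiv0$.

If $n\le4$, then $H^1(\Omega)\subset L^4(\Omega)$, and
$$\|z\|_3^3\le\|z\|_2\|z\|_4^2\le C_3N^{1/2}\big(N+\|\nabla z\|_2^2\big).$$
Thus $N'\le2(C_2+d)N$ as long as $C_2C_3N^{1/2}\le d$. If the continuous function $C_2C_3N^{1/2}$ reached $d$ at a first time $t_0$, Gronwall's inequality on $[0,t_0]$ would give $N(t_0)=0$, a contradiction. So the differential inequality holds on $[0,T]$, and $N\equiv0$. ∎

For the rest of this section and in Section 3, we keep the assumptions of Theorem 2.1 and write $y(c)$ for the solution it provides. The control problem is to minimize $j(c)=J(y(c),c)$ over $C_{ab}$. The contraction estimate also gives stability with respect to the control.

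**Proposition 2.1.** *For all $c,\tilde c\in C_{ab}$,*
$$\|y(c)-y(\tilde c)\|_*\le\frac1{2\Lambda}\|c-\tilde c\|_{L^\infty(\Sigma)}.$$

*Proof.* Let $\theta$ denote the left-hand side and let $\delta=\|c-\tilde c\|_\infty$. As in (6),
$$\pm(L_i+\Lambda)\big(y(c)-y(\tilde c)\big)_i\le(2\Lambda\theta+\delta)\psi.$$
Lemma 2.1(a) gives $\theta\le\theta/2+\delta/(4\Lambda)$. ∎

The usual direct method now yields the counterpart of [14, Theorem 2.2].

**Theorem 2.2.** *Under the assumptions of Theorem 2.1, an optimal control exists.*

*Proof.* Let $(c^k)$ be a minimizing sequence. The states $y^k=y(c^k)$ lie in $K$, so their right-hand sides are uniformly bounded. By (L), $(y^k)$ is bounded in $W^3$. The Aubin–Lions lemma shows that $W$ embeds compactly in $L^2(0,T;H^{3/4}(\Omega))$, and hence, by the trace theorem, in $L^2(\widehat Q)$.

Along a subsequence, therefore, $c^k\rightharpoonup c\in C_{ab}$ in $L^2(\Sigma)$, and $y^k\to y\in K$ weakly in $W^3$ and strongly in $L^2(\widehat Q)^3$. Since $f$ and $b$ are Lipschitz on bounded sets of states, we may pass to the limit in the equations and obtain $y=y(c)$. The functional $J$ is convex and continuous on $W^3\times L^2(\Sigma)$, so $j(c)\le\liminf j(c^k)$. ∎

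## 3. Necessary optimality conditions

With Proposition 2.1, the standard adjoint calculation [13] gives the first-order condition of [14, Theorem 3.2] without the implicit function theorem. For $\bar c\in C_{ab}$ and $\bar y=y(\bar c)$, the adjoint system is
$$\begin{gathered}
-\partial_tp_i-d_i\Delta p_i+k_ip_i=\sum_{l=1}^3\frac{\partial f_l}{\partial\xi_i}(\bar y)\,p_l+\alpha_i(\bar y_i-y_{Q,i})\quad\text{in }Q,\\
d_1\partial_np_1+b_u(x,t,\bar y_1)p_1=0,\quad d_2\partial_np_2+\varepsilon p_2=0,\quad\partial_np_3=0\quad\text{on }\Sigma,\\
p_i(T)=\beta_i\big(\bar y_i(T)-y_{\Omega,i}\big)\quad\text{in }\Omega.
\end{gathered}\tag{7}$$
By (L) with time reversed, it has a unique solution $p\in W^3$.

**Theorem 3.1.** *Under the assumptions of Theorem 2.1, let $\bar c$ be a local minimizer of $j$ on $C_{ab}$ with respect to the $L^\infty(\Sigma)$ norm. Then*
$$\iint_\Sigma(p_1+\alpha_c\bar c)(c-\bar c)\,ds\,dt\ge0\qquad\text{for all }c\in C_{ab}.$$

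*Proof.* Put $h=c-\bar c$ and $z=y(\bar c+\tau h)-\bar y$ for $0<\tau\le1$. Proposition 2.1 gives $\|z\|_{L^\infty(\widehat Q)}=O(\tau)$. By continuity in time, also $\|z(T)\|_2=O(\tau)$. Taylor's formula yields
$$L_iz_i=\big(DF(\bar y)z\big)_i+\tau\delta_{i1}h\mathbf 1_\Sigma+r_i,\qquad z(0)=0,\qquad\|r\|_{L^\infty(\widehat Q)}=o(\tau).$$
Test this system with $p$ and (7) with $z$, subtract, and integrate in time. We obtain
$$\sum_i\Big(\alpha_i\iint_Q(\bar y_i-y_{Q,i})z_i+\beta_i\int_\Omega(\bar y_i(T)-y_{\Omega,i})z_i(T)\Big)=\tau\iint_\Sigma p_1h+o(\tau).$$
Expanding the squares in (4), we find for small $\tau$ that
$$0\le j(\bar c+\tau h)-j(\bar c)=\tau\iint_\Sigma(p_1+\alpha_c\bar c)h+o(\tau).$$
Divide by $\tau$ and let $\tau\to0$. ∎

## 4. Applications and counterexamples

We first revisit two models from [14], and then justify the corrections described in the introduction.

**Example 1 (competition).** The reactions
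$$f_i(y)=-y_i\sum_{l=1}^3a_{il}y_l,\qquad a_{il}\ge0,$$
satisfy (H1) and (P). If $c_a\ge0$, all the results above apply with $b=u$, and also with the pure flux condition $b=0$.

**Example 2 (the reaction $A+B\to C$).** Let $f=(-\gamma_1uv,-\gamma_2uv,\gamma_3uv)$ with $\gamma_i>0$, and let $b=0\le c_a$. Although $f_3$ violates (H1), the first two equations do not contain $w$. Theorem 2.1 with $f_3$ replaced by $0$ determines $u$ and $v$. Then (L) determines $w$, which is nonnegative and bounded by Lemma 2.1. Hence the conclusions of Theorem 2.1 hold for this model.

In the last two examples we take
$$d_i=1,\qquad k_i=\varepsilon=0,\qquad c_a=0,\qquad b(u)=(u^+)^4.$$
This $b$ satisfies (H2), (H3) and the growth condition of [14].

**Example 3 (the need for (P)).** Let
$$f=(-u^2-v^2,0,0),\qquad y_0=(0,1,0),\qquad c=0,\qquad T\ge\pi/2.$$
All the assumptions printed in [14] hold. Any weak solution has $v\equiv1$. Testing the first equation with $1$ and using Jensen's inequality, we see that the mean value $\mu(t)$ of $u(t)$ is absolutely continuous and satisfies
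$$\mu'\le-1-\mu^2,\qquad\mu(0)=0.$$
Hence $\arctan\mu(t)\le-t$, which is impossible at $t=\pi/2$. So no weak solution exists.

Moreover, (P) is necessary for the existence of nonnegative solutions for all admissible data. Let $f$ satisfy (H1), and suppose that $f_i(\xi)<0$ for some $\xi\in\mathbb R^3_+$ with $\xi_i=0$. A nonnegative weak solution with $y_0\equiv\xi$ and $c=0$ would satisfy
$$0\le\frac1t\int_\Omega y_i(t)\,dx\le\frac1t\int_0^t\!\!\int_\Omega f_i(y)\,dx\,dt'\longrightarrow|\Omega|f_i(\xi)<0\qquad(t\to0),$$
a contradiction. The limit follows from $y\in C([0,T];L^2(\Omega))^3$ and the bound on $Df$.

**Example 4 (nonuniqueness for $n\ge5$).** We use a theorem of Haraux and Weissler [7]. If $n\ge3$ and $1+2/n<q<(n+2)/(n-2)$, then
$$g''+\Big(\frac{n-1}r+\frac r2\Big)g'+\frac g{q-1}+g^q=0,\qquad g'(0)=0,$$
has a positive solution on $[0,\infty)$ such that $g$ and $g'$ decay faster than every power of $r$. Take $n=5$ and $q=2$. Since $(r^4e^{r^2/4}g')'<0$ for $r>0$, we have $g'\le0$.

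Let $\Omega$ be the unit ball and let $f=(-u^2,0,0)$, which satisfies (H1) and (P). The negative function
$$u(x,t)=-t^{-1}g\big(|x|/\sqrt t\big)$$
solves $\partial_tu-\Delta u=-u^2$ for $t>0$, and $b(u)=0$. Its flux $c(t)=-t^{-3/2}g'(t^{-1/2})$ is nonnegative and bounded, so it is admissible for large $c_b$. By scaling,
$$\|u(t)\|_2=O(t^{1/4}),\qquad\|\nabla u(t)\|_2+\|u(t)^2\|_{10/7}=O(t^{-1/4}).$$
Since $L^{10/7}(\Omega)\subset H^1(\Omega)^*$ in dimension five, $u\in W$ and $u(0)=0$. Thus $(u,0,0)$ is a weak solution with $y_0=0$. It differs from the nonnegative solution given by Theorem 2.1.

For $n>5$, write $x=(x',x'')\in\mathbb R^5\times\mathbb R^{n-5}$ and use $u(x',t)$ on the smooth bounded domain
$$\Omega=\{\chi(|x'|)+|x''|^2<1\},$$
where $\chi$ is smooth, convex and unbounded on $[0,\infty)$, and zero on $[0,1]$. The flux is nonnegative. It vanishes where $|x'|\le1$, so it is also bounded. The bound for $u^2$ in $H^1(\Omega)^*$ follows by extending test functions to $\mathbb R^n$ and applying Sobolev's inequality in $x'$. Uniqueness in $W^3$ therefore fails for every $n\ge5$.

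## References

[1] A. Autran, Quadrature-induced local minima in structure-preserving Lotka–Volterra control, arXiv:2611.20131 (2026), Appendix B.1.

[2] W. Barthel, C. John and F. Tröltzsch, Optimal boundary control of a system of reaction diffusion equations, *Z. Angew. Math. Mech.*, 90 (2010), 966–982.

[3] A. Bielecki, Une remarque sur la méthode de Banach–Cacciopoli–Tikhonov dans la théorie des équations différentielles ordinaires, *Bull. Acad. Polon. Sci. Cl. III*, 4 (1956), 261–264.

[4] E. Casas, K. Chrysafinos and M. Mateos, Optimal control of a class of reaction-diffusion systems with pointwise state constraints, arXiv:2610.08114 (2026).

[5] W. E. Fitzgibbon, J. Morgan, B. Q. Tang and H.-M. Yin, Reaction-diffusion-advection systems with discontinuous diffusion and mass control, arXiv:2103.16863 (2021).

[6] R. Griesse and S. Volkwein, A primal-dual active set strategy for optimal boundary control of a nonlinear reaction-diffusion system, *SIAM J. Control Optim.*, 44 (2005), 467–494.

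[7] A. Haraux and F. B. Weissler, Non-uniqueness for a semilinear initial value problem, *Indiana Univ. Math. J.*, 31 (1982), 167–189.

[8] J.-L. Lions, *Optimal Control of Systems Governed by Partial Differential Equations*, Springer, Berlin, 1971.

[9] C. V. Pao, On nonlinear reaction-diffusion systems, *J. Math. Anal. Appl.*, 87 (1982), 165–198.

[10] M. Pierre, Global existence in reaction-diffusion systems with control of mass: a survey, *Milan J. Math.*, 78 (2010), 417–455.

[11] D. H. Sattinger, Monotone methods in nonlinear elliptic and parabolic boundary value problems, *Indiana Univ. Math. J.*, 21 (1972), 979–1000.

[12] V. Sharma, Global existence and uniform estimates for solutions to reaction diffusion systems with mass transport type boundary conditions, arXiv:2005.01046 (2020).

[13] F. Tröltzsch, *Optimal Control of Partial Differential Equations: Theory, Methods and Applications*, Graduate Studies in Mathematics, Vol. 112, American Mathematical Society, Providence, 2010.

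[14] W. Yang, J. Sun and S. Zhang, Analysis of optimal boundary control for a three-dimensional reaction-diffusion system, *Numer. Algebra Control Optim.*, 7 (2017), 325–344.
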